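# Periods and undecidability of the self-consistent-field iteration for functions of traces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the undamped self-consistent-field (SCF) iteration, in exact arithmetic, for maximizing
$$g\big(\operatorname{tr}(V^\top A_1V),\dots,\operatorname{tr}(V^\top A_dV)\big)+\operatorname{tr}(V^\top CV)$$
over the Stiefel manifold. The function $g$ is fixed on an open convex set, and the symmetric matrices vary. Among real analytic $g$, we determine exactly those for which no cycle of period greater than two can occur along uniquely defined iterates. They are the convex functions, the quadratic functions, and the concave functions of one linear form plus a linear term. We then take any rational function $g$ with rational coefficients that is neither convex nor quadratic and whose Hessian has rank at least two somewhere. For every such $g$, no algorithm can decide from rational matrices whether the iteration converges from almost every initial guess. Convergence from a given rational initial guess is undecidable even for one fixed set of matrices. Both conclusions apply to the sum of the trace ratio problem.

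**Keywords** trace ratio, Stiefel manifold, nonlinear eigenvalue problem, self-consistent-field iteration, global convergence, undecidability

**MSC(2020)** 65F15, 65H17, 15A18, 03D35

## 1 Introduction

Let $g$ be real analytic on an open convex set $\Omega\subset\mathbb R^d$, and write $\phi_H(V)=\operatorname{tr}(V^\top HV)$. We are concerned with the problem
$$\max_{V^\top V=I_\ell}\ f(V):=g(z(V))+\phi_C(V),\qquad z(V):=\big(\phi_{A_1}(V),\dots,\phi_{A_d}(V)\big). \tag{1.1}$$
The *data* $A_1,\dots,A_d,C\in\mathbb R^{m\times m}$ are symmetric, $\ell<m$, and $z(V)$ is required to lie in $\Omega$ for all feasible $V$. In the self-consistent-field (SCF) iteration, $V_{k+1}$ is an orthonormal eigenbasis for the $\ell$ largest eigenvalues of
$$E(V_k):=C+\sum_{i=1}^d\partial_ig(z(V_k))\,A_i .$$
We call the infinite sequence $\{V_k\}$ a *run*. It is *regular* if $\lambda_\ell(E(V_k))>\lambda_{\ell+1}(E(V_k))$ for all $k$, so that $V_0$ determines all the subspaces $\mathcal R(V_k)$. Periods and convergence always refer to these subspaces.

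Zhang and Li [14] proposed this iteration for
$$\max_{V^\top V=I_\ell}\left\{\frac{\operatorname{tr}(V^\top AV)}{\operatorname{tr}(V^\top BV)}+\operatorname{tr}(V^\top CV)\right\},\qquad B\succ0, \tag{1.2}$$
which is the case $g(a,b)=a/b$. They obtained a global result for $C=\eta B$ with $\eta>0$, and local results in general. They also exhibited an oscillating example and asked for a further analysis of convergence.

Sharp local rates [1] and global convergence under a large eigenvalue gap [5] have since been established. Two classical arguments need no such restriction on the matrices. If $g$ is convex, each step increases $f$; see Bai and Lu [2] and Li [11]. If $g$ is quadratic, as in Hartree–Fock theory, a function of two consecutive iterates increases. This leads to the alternative between convergence and two-state oscillation found by Cancès and Le Bris [7] and completed, under a uniform gap assumption, by Levitt [10]. For one nonquadratic energy, Cancès, Kemlin and Levitt [6] observed period doubling and chaos numerically.

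Our purpose is to find out what happens for the remaining functions $g$. For every fixed $\ell\ge1$ we prove the following.

1. Regular runs of period three occur unless $g$ is convex, quadratic, or a concave function of one linear form plus a linear term. In these three cases no regular run has period greater than two (Theorem 3.2).
2. Suppose that $g$ is a rational function with rational coefficients, is neither convex nor quadratic, and has a Hessian of rank at least two somewhere. Then convergence from almost every $V_0$ is an undecidable property of rational data. For suitable fixed data, convergence is an undecidable property of a rational $V_0$ (Theorem 6.3).
3. For (1.2) there are fixed integer matrices for which it is undecidable whether [14, Algorithm 3.1] terminates from a given rational $V_0$ (Corollary 7.1).

Thus the list of globally convergent cases of (1.2) begun in [14] cannot be completed by any computable criterion.

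The model for the second result is the theorem of Blondel, Bournez, Koiran, Papadimitriou and Tsitsiklis [4] that global convergence of piecewise affine maps of the plane is undecidable. We follow them in reducing from the mortality of counter machines. In their setting the map may be designed freely. Here $g$ is prescribed, and all that can be designed is the gradient of a convex function, the largest eigenvalue of a symmetric pencil. The derivative of such a gradient loses rank where two branches of a program join. The main step of our construction recovers the lost coordinate by means of an avoided eigenvalue crossing.

Section 2 contains preliminaries, and Section 3 classifies the periods. Sections 4 and 5 construct the control graph and the arithmetic of a machine, which Section 6 assembles. Section 7 treats (1.2), and Section 8 lists what remains open.

**Notation.** $\mathbb O^{m\times\ell}$ is the Stiefel manifold, $\mathcal R(V)$ is the column space of $V$, and $\Theta(\cdot,\cdot)$ is the diagonal matrix of canonical angles. Eigenvalues are in descending order, and $Q(z)=\nabla^2g(z)$. "Quadratic" means polynomial of degree at most two. A *ridge function* is one of the form $\psi(u^\top z)+\tilde u^\top z$. Nonzero vectors need not be normalized unless stated.

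## 2 Preliminaries

### 2.1 The iteration in terms of traces

Put $\mathcal E(y)=C+\sum_iy_iA_i$. If $\lambda_1(\mathcal E(y))$ is simple with unit eigenvector $u$, its gradient in $y$ is $z(u)$. For $\ell=1$, a regular step is therefore
$$z\ \longmapsto\ y=\nabla g(z)\ \longmapsto\ \nabla_y\lambda_1(\mathcal E(y)). \tag{2.1}$$

Diagonal data are described by the points $z_j=z(e_j)$ and the numbers $c_j=C_{jj}$. With $y_i=\nabla g(z_i)$, the iteration moves from $e_i$ to an $e_j$ that maximizes the *score*
$$S(i,j)=y_i^\top z_j+c_j .$$
When constructing diagonal data we may assume $p=0$ and $\nabla g(p)=0$ at a chosen point $p$. Indeed, a translation adds a constant to each row of $S$, and a linear term of $g$ can be absorbed in the $c_j$.

The next lemma reduces our constructions to $\ell=1$.

**Lemma 2.1.** *Let data for one column be given, and let $W$ be the convex hull of $\{z(u):\|u\|_2=1\}$. Suppose that $o\in\Omega$ and $o+\ell(W-o)\subset\Omega$. Then*
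$$\hat A_i=\operatorname{diag}\big(A_i-(1-1/\ell)o_iI,\ (o_i/\ell)I_{\ell-1}\big),\qquad \hat C=\operatorname{diag}(C,\ \beta I_{\ell-1})$$
*are data for $\ell$ columns, and $z(\operatorname{diag}(u,I_{\ell-1}))=z(u)$. For large $\beta$, the possible successors of any $V$ are exactly the subspaces $\mathcal R(\operatorname{diag}(u,I_{\ell-1}))$ with $u$ a dominant eigenvector of $\mathcal E(\nabla g(z(V)))$.*

*Proof.* The leading $m\times m$ block of $VV^\top$ is positive semidefinite with trace $1+\tau\in[1,\ell]$. Hence
$$z(V)=o+(1+\tau)(z'-o),\qquad \phi_{\hat C}(V)=(1+\tau)c'+\beta(\ell-1-\tau), \tag{2.2}$$
where $(z',c')$ is a convex combination of points $(z(u),\phi_C(u))$. So $z(V)$ stays in a compact subset of $\Omega$ that does not depend on $\beta$. For large $\beta$, the last $\ell-1$ coordinates carry the largest eigenvalues of $E(V)$. The leading block of $E(V)$ differs from $\mathcal E(\nabla g(z(V)))$ by a multiple of $I$. □

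### 2.2 Counter machines

A two-counter machine has finitely many states and two nonnegative integer counters. Depending on its state and on which counters vanish, it either halts, or changes its state and changes one counter by at most one. It is *mortal* if it halts from every configuration. We use two classical facts.

- There is a two-counter machine for which halting from a given configuration is undecidable (Minsky [12]).
- It is undecidable whether a given two-counter machine is mortal (Hooper [9]; see also [4]).

As in [8, 12], we pack the counters into one integer. A *multiplier machine* has finitely many states $\omega$, each with a multiplier $\mu_\omega\in\{5,10,15,\frac52,\frac53\}$. It acts on a positive integer $n$ by
$$(\omega,n)\longmapsto(\operatorname{next}(\omega,n),\ \mu_\omega n).$$
Here $\operatorname{next}(\omega,n)$ is a state or "halt", and depends only on $\omega$ and $\gcd(n,30)$. It is required to be "halt" if $5\nmid n$ or $\mu_\omega n\notin\mathbb Z$.

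Represent the counters $a,b$ by any $n=2^a3^bn'$ with $\gcd(n',30)=5$. One step of a counter machine becomes two steps: a state with multiplier $5$ reads which counters vanish, and a second state updates them. The resulting multiplier machine has an infinite computation if and only if the counter machine has one. Both facts above therefore hold for multiplier machines. If $5\mid n$, replacing $n$ by $5n$ does not change the sequence of states.

## 3 Periods of the SCF iteration

For $p,q\in\Omega$, put
$$a=\nabla g(q)-\nabla g(p),\qquad b=Q(p)(q-p). \tag{3.1}$$

**Lemma 3.1.** *If $g$ is neither quadratic nor a ridge function, then $a$ and $b$ are linearly independent on a dense open subset of $\Omega\times\Omega$.*

*Proof.* Otherwise $a\wedge b\equiv0$ by analyticity.

Suppose first that $Q(p)$ has rank one at some $p$, with range spanned by $u$. Then $a$ is a multiple of $u$ whenever $b\neq0$, and hence for all $q$. So $g$ is a ridge function.

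In the remaining case, either $Q\equiv0$ or $\operatorname{rank}Q(p)\ge2$ on an open set. Take $p$ in this set, and put $Q=Q(p)$ and $T=D^3g(p)$. For $q=p+tv$, the coefficient of $t^3$ in $a\wedge b$ gives $T(v,v,\cdot)\wedge Qv=0$.

Restrict both forms to a plane on which $Q$ is nondegenerate. The quadratic map $v\mapsto Q^{-1}T(v,v,\cdot)$ is parallel to $v$, so it equals $l(v)v$ for a linear form $l$. Polarization gives
$$2T(u,v,w)=l(u)Q(v,w)+l(v)Q(u,w).$$
Symmetry in $v,w$ yields $l(v)Qw=l(w)Qv$, and so $l=0$. Such planes are dense, and therefore $T=0$. Thus $D^3g$ vanishes on an open set, and $g$ is quadratic. □

**Theorem 3.2.** *Let $g$ be real analytic on an open convex set, and fix $\ell\ge1$.*

1. *Suppose that $g$ is convex, quadratic, or a ridge function with concave $\psi$. Then, for all data, every periodic regular run has period one or two.*
2. *In every other case there are diagonal data with $m=\ell+2$ that have a regular run of period three.*

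*Proof.* The first two cases of item 1 are the known arguments of [2, 7, 11]. For convex $g$,
$$f(V_{k+1})-f(V_k)\ge\phi_{E(V_k)}(V_{k+1})-\phi_{E(V_k)}(V_k),$$
and the right-hand side is positive unless $\mathcal R(V_{k+1})=\mathcal R(V_k)$.

For quadratic $g$, absorb the linear part in $C$ and consider the symmetric function
$$\Phi(V,U)=z(V)^\top Qz(U)+\phi_C(V)+\phi_C(U).$$
Since $V_{k+1}$ maximizes $\Phi(V_k,\cdot)$, we have $\Phi(V_k,V_{k+1})>\Phi(V_{k-1},V_k)$ unless $\mathcal R(V_{k+1})=\mathcal R(V_{k-1})$.

For a ridge function, put $t_k=u^\top z(V_k)$. The number $\psi'(t_k)$ determines $\mathcal R(V_{k+1})$, and the maximality of $V_{j+1}$ and $V_{k+1}$ gives
$$(\psi'(t_j)-\psi'(t_k))(t_{j+1}-t_{k+1})\ge0 .$$
If $\psi$ is concave and the run is periodic, then $t_k\mapsto t_{k+1}$ is an order-reversing bijection of a finite set. Its square is the identity. This proves item 1.

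For item 2, we claim that arbitrarily near some $o\in\Omega$ there are $p,q$ such that, for a suitable vector $w$,
$$a^\top(q-p)<0,\qquad a^\top w<0<b^\top w. \tag{3.2}$$
If $g$ is not a ridge function, take $o$ where $Q(o)$ has a negative eigenvalue, and apply Lemma 3.1. If $g$ is a ridge function, $\psi''$ changes sign at some $u^\top o$. Take $q$ on the side where $\psi''<0$, take $p$ on the other side and much closer to $o$, and let $w=q-p$. This proves the claim.

Normalize so that $p=0$ and $\nabla g(p)=0$. Take the points $q,\ 0,\ \varepsilon w$ with the constants $-\frac\varepsilon2b^\top w,\ 0,\ \varepsilon^2$. Their scores are
$$S=\begin{bmatrix}a^\top q+O(\varepsilon)&0&\varepsilon a^\top w+\varepsilon^2\\ -\frac\varepsilon2b^\top w&0&\varepsilon^2\\ \frac\varepsilon2b^\top w+O(\varepsilon^2)&0&O(\varepsilon^2)\end{bmatrix}.$$
For small $\varepsilon>0$, the row maxima are strict and form a 3-cycle. Now apply Lemma 2.1. □

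**Example 3.3.** For (1.2) with $\ell=1$, let
$$A=\operatorname{diag}(0,128,-32,20),\quad B=\operatorname{diag}(1,8,2,\tfrac12),\quad C=\operatorname{diag}(0,-124,7,-16).$$
Label the coordinates $0,1,2,*$. Then
$$S=\begin{bmatrix}0&\mathbf 4&-25&\mathbf 4\\-2&-124&\mathbf{-1}&-14.5\\ \mathbf 8&4&7&-2\\-80&-508&-217&\mathbf{-16}\end{bmatrix}.$$
The leading $3\times3$ problem has the regular cycle $0\to1\to2\to0$. The fourth coordinate adds a fixed point, which can be entered through a tie in the first row. We show next that this pattern generates the control graphs we need.

## 4 Diagonal data with a prescribed transition graph

From now until Theorem 6.3 we assume:

**(G)** $d=2$; $g$ is a rational function with rational coefficients; $g$ is neither convex nor quadratic; and $\det Q\not\equiv0$.

A *diagram* is a finite set of nodes $j$ with rational $z_j\in\Omega$ and rational $c_j$, such that each $Q_j:=Q(z_j)$ is nonsingular. It has an arc $i\to j$ exactly when $j$ maximizes $S(i,\cdot)$. A *seed* is a diagram with four nodes and the arcs
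$$0\to1\to2\to0,\qquad 0\to*,\qquad *\to*.$$

**Lemma 4.1.** *If $Q(o)$ has a negative eigenvalue, then every neighborhood of $o$ contains the points of a seed.*

*Proof.* By Lemma 3.1, choose rational $p,q$ near $o$, with nonsingular Hessians, such that $a^\top(q-p)<0$ and the vectors $a,b$ in (3.1) are independent. Normalize so that $p=0$ and $\nabla g(p)=0$, and put $Q=Q(p)$. All choices below are rational.

Take $w_1\ne0$ with $a^\top w_1=0$. Take $w_2$ with $a^\top w_2<0<b^\top w_2$ and $\kappa:=w_1^\top Qw_2\ne0$. After changing the sign of $w_1$ and enlarging $w_2$ if necessary, we have $\kappa>0$ and $|b^\top w_1|<\gamma<b^\top w_2$ for some $\gamma$. Choose $e$ with $a^\top e>\max\{0,w_1^\top Qw_1\}$, and set
$$(z_0,z_1,z_2,z_*)=(q,\ \varepsilon w_1+\varepsilon^2e,\ \varepsilon w_2,\ 0),$$
$$(c_0,c_1,c_2,c_*)=(-\varepsilon\gamma,\ -\varepsilon^2a^\top e,\ -\varepsilon^2\kappa/2,\ 0).$$
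The leading terms of the scores are
$$\begin{bmatrix}a^\top q&0&\varepsilon a^\top w_2&0\\ \varepsilon(b^\top w_1-\gamma)&\varepsilon^2(w_1^\top Qw_1-a^\top e)&\varepsilon^2\kappa/2&0\\ \varepsilon(b^\top w_2-\gamma)&O(\varepsilon^2)&O(\varepsilon^2)&0\\ -\varepsilon\gamma&-\varepsilon^2a^\top e&-\varepsilon^2\kappa/2&0\end{bmatrix},$$
and the zeros are exact. For small $\varepsilon>0$ this is a seed. □

**Lemma 4.2.** *Let a seed be given. Let $\Gamma$ be a directed graph on $\{1,\dots,n\}$ in which the vertex $n$ has out-degree zero and all other vertices have out-degree one or two. Then there is a diagram whose graph is obtained from $\Gamma$ by dividing every arc into three and adding $n\to*$ and $*\to*$. Moreover:*

1. *The nodes other than $*$ form three layers, visited cyclically. The pairs $(z_j,c_j)$ in layer $l$ are as close as desired to that of the seed node $l$, and likewise for $*$.*
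2. *The $y_j$ are distinct, and no three of them are collinear.*

*Proof.* Mark the quantities of the seed by bars. Choose rational $u_0,u_1$ with
$$u_0^\top\bar Q_0(\bar z_*-\bar z_1)=1,\qquad u_0^\top\bar Q_0u_1=1,$$
such that $\bar Q_1u_1$ and $\bar Q_2u_0$ are independent. This is possible because $u_1$ ranges over a line that misses the origin.

Give the arcs $e$ leaving a vertex $r$ distinct numbers $t_e\in\{4r-1,4r+1\}$. Introduce the following nodes, each with a displacement and two labels.

| Layer | One node for each | Displacement $w$ | in | out |
|---|---|---|---|---|
| 0 | vertex $r$ | $4ru_0$ | $4r$ | $4r$ |
| 1 | arc $e=(r,r')$ | $t_eu_1$ | $t_e$ | $t_e$ |
| 2 | arc $e=(r,r')$ | the solution of $u_1^\top\bar Q_1w=t_e,\ u_0^\top\bar Q_2w=4r'$ | $t_e$ | $4r'$ |

For a node $j$ in layer $l$, with $l-1$ taken modulo 3, set
$$z_j=\bar z_l+\varepsilon w_j,\qquad c_j=\bar c_l-\varepsilon\bar y_{l-1}^\top w_j-\tfrac12\varepsilon^2\operatorname{in}(j)^2.$$
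Also set $z_*=\bar z_*$ and $c_*=\bar c_*-\varepsilon(4n-2)$.

The strict inequalities of the seed persist for small $\varepsilon>0$. If $i$ is in layer $l-1$ and $j$ is in layer $l$, then $w_i^\top\bar Q_{l-1}w_j=\operatorname{out}(i)\operatorname{in}(j)$. Hence
$$S(i,j)=y_i^\top\bar z_l+\bar c_l+\varepsilon^2\big[\operatorname{out}(i)\operatorname{in}(j)-\tfrac12\operatorname{in}(j)^2\big]+O(\varepsilon^3).$$
The bracket is largest when $\operatorname{in}(j)$ is nearest to $\operatorname{out}(i)$, and this selects exactly the desired successors. From the vertex $r$, the score of $*$ exceeds the best score in layer 1 by $\varepsilon(4r-4n+2)+O(\varepsilon^2)$. This is positive only for $r=n$.

Since $\nabla g$ is a local diffeomorphism at the nodes, rational perturbations of the $z_j$ of size $O(\varepsilon^3)$ give item 2. The two desired successors of a branching vertex then have scores that differ by $O(\varepsilon^3)$. Each has only one predecessor, so changing one of their constants by $O(\varepsilon^3)$ makes the tie exact. The strict inequalities are unaffected. □

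## 5 Local building blocks

Fix a diagram from Lemma 4.2, and let $\ell=1$. We replace each diagonal entry by a block:
$$\mathcal E(y)=\bigoplus_j\big[(y^\top z_j+c_j)I+H_j(y)\big], \tag{5.1}$$
where $H_j$ is symmetric and affine in $y$, with rational coefficients.

Choose disjoint closed discs $D_j\subset\Omega$ centered at the $z_j$, so small that the strict inequalities of row $i$ persist for $y\in\nabla g(D_i)$. There is a positive bound on the coefficient norms of the $H_j$ under which the following hold:

- a unit vector supported in block $j$ has $z\in D_j$;
- if $z\in D_i$, only blocks $j$ with $i\to j$ can carry $\lambda_1(\mathcal E(\nabla g(z)))$.

We call blocks obeying this bound *small*. With small blocks, every regular run follows the arcs of the diagram from $V_1$ on.

A *frame* at the node $i$ is a nonsingular rational matrix $F_i$. It defines local coordinates and, for $\xi\ne0$, a slope:
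$$v=(\xi,\eta)=F_i(y-y_i),\qquad s=\eta/|\xi|.$$
Suppose that $i\to j$ and $H_j=\tau M(v)$ with $\tau>0$, and put $h(v)=\lambda_1(M(v))$. By (2.1), a step into $j$ gives $z=z_j+\tau F_i^\top\nabla h(v)$. In the *induced frame* $F_j=(\tau Q_jF_i^\top)^{-1}$, the new coordinates are
$$v'=G(\nabla h(v)),\qquad G(0)=0,\quad DG(0)=I. \tag{5.2}$$
The map $G$ is rational with rational coefficients, and does not depend on $M$.

In our application, the nodes other than $*$ can be numbered modulo 6 so that each arc between them adds one and the number modulo 3 is the layer. The sign of $\det Q_j$ is constant in each layer. Hence there are signs $\epsilon_j$, depending only on this number, with $\epsilon_j=\epsilon_i\operatorname{sign}\det Q_j$ whenever $i\to j\ne*$. A frame is *positive* if $\epsilon_i\det F_i>0$. Positive frames induce positive frames.

### 5.1 Linear maps and tests

A rational positive definite $2\times2$ matrix can be written as $P=L^\top L$ with a rational rectangular $L$, because positive rationals are sums of rational squares. For $0<\delta\le1$, the *wire block* with matrix $P$ has $\tau=1$ and
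$$M(v)=\begin{bmatrix}0&\delta(Lv)^\top\\ \delta Lv&-2\delta^2I\end{bmatrix}.$$
It is small when $\delta$ is small. Its largest eigenvalue is always simple, and
$$h(v)=\delta^2\Big(\sqrt{1+v^\top Pv/\delta^2}-1\Big),\qquad \nabla h(v)=\frac{Pv}{\sqrt{1+v^\top Pv/\delta^2}}. \tag{5.3}$$
In particular, $\|\nabla h\|_2\le\delta\|L\|_2$ everywhere. Below, $\chi$ denotes any factor satisfying
$$0<\chi\le1,\qquad 1-\chi=O(\|v\|_2^2/\delta^2).$$
All implied constants in this section are independent of $\delta$.

**Lemma 5.1.** *Consider a path of at least $14$ arcs in which every node after the first has one predecessor. Prescribe positive frames at its ends and a rational matrix $T$ with $\det T>0$. There are wire blocks, with matrices $P$ independent of $\delta$, for which following the path maps $v$ to*
$$\chi\,\big(Tv+O(\|v\|_2^2)\big).$$
*The first matrix $P$ may be prescribed.*

*Proof.* Use induced frames along the path. By (5.2), (5.3) and induction, the formula holds with $T$ replaced by the product of the matrices $P$. The change from the last induced frame to the prescribed one has positive determinant. It therefore suffices to write every rational matrix of positive determinant as a product of $13$ rational positive definite matrices. (Over $\mathbb R$, five suffice [3].)

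Such a matrix is a product of at most four elementary shears and one positive diagonal matrix. If $N$ is a shear and $D=\operatorname{diag}(1,2)$, then $ND=XDX^{-1}$ for a rational $X$. Thus $N=(XDX^\top)(XX^\top)^{-1}D^{-1}$. Unused factors are taken to be $I$. □

Now let $i$ have two successors $j_+$ and $j_-$. Choose a positive frame at $i$ whose second row is $(z_{j_+}-z_{j_-})^\top$. Give $j_+$ a wire block with matrix $P$, and give $j_-$ one with matrix $P+2\Lambda e_1e_1^\top$, where $\Lambda>0$. The two scores tie at $y_i$. By (5.3), the largest eigenvalue of block $j_+$ in (5.1) exceeds that of block $j_-$ by
$$\eta-\Lambda\xi^2+O(\|v\|_2^4/\delta^2). \tag{5.4}$$
This will be our test.

### 5.2 Joining two paths

Let $j$ have two predecessors, a *main input* $i$ and a *side input* $i'$. Choose a positive frame at $i$ in which $y_{i'}$ has coordinates $(0,\frac12)$, and put $F_{i'}=\frac43F_i$. The *merge block* is, in the frame at $i$,
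$$M(v)=\frac12\begin{bmatrix}0&\xi&0\\ \xi&-1&\eta\\0&\eta&-1\end{bmatrix},$$
with $\tau$ chosen to make it small.

**Lemma 5.2.** *There are rational $\gamma_2,\gamma_3$ with the following property. Let $v=(\xi,\eta)$ be sufficiently small coordinates at either input, and let $(\xi',\eta')$ be the resulting coordinates in the induced frame at $j$. Then*
$$\xi'=\xi(1+O(\|v\|_2)),\qquad \eta'=O(\xi^2).$$
*If $\xi\ne0$, then*
$$\frac{\eta'-\gamma_2\xi'^2-\gamma_3\xi'^3}{|\xi'|^3}=\frac{\bar\eta}{|\xi|}\,(1+O(\|v\|_2))+O(|\xi|), \tag{5.5}$$
*where $\bar\eta=\eta$ at the main input and $\bar\eta=\frac12+\frac34\eta$ at the side input.*

*Proof.* The coordinates in the frame at $i$ are $(\bar\xi,\bar\eta)$, with $\bar\xi=\xi$ or $\bar\xi=\frac34\xi$ respectively. The eigenvalue $\lambda=2h$ satisfies
$$\lambda=\frac{\bar\xi^2(1+\lambda)}{(1+\lambda)^2-\bar\eta^2}.$$
For $|\bar\eta|\le\frac34$ and small $\bar\xi$, it equals $\bar\xi^2/(1-\bar\eta^2)$ plus $\bar\xi^4$ times an analytic function. So $\nabla h=(X,Y)$ satisfies
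$$X=\frac{\bar\xi}{1-\bar\eta^2}+O(|\bar\xi|^3),\qquad Y=\bar\eta X^2+O(X^4). \tag{5.6}$$
At both inputs $X=\xi(1+O(\|v\|_2))$, and the first two assertions follow from (5.2).

Near the origin, $G$ maps the axis $Y=0$ onto an analytic graph
$$\eta'=\gamma(\xi')=\gamma_2\xi'^2+\gamma_3\xi'^3+O(\xi'^4)$$
with rational Taylor coefficients. As a function of $(X,Y)$, the difference $\eta'-\gamma(\xi')$ vanishes for $Y=0$ and has $Y$-derivative $1$ at the origin. It therefore equals $Y(1+O(|X|+|Y|))$. Together with (5.6), this gives (5.5). □

After a merge, the second coordinate survives only as a very small displacement from a curve. The next block brings it back to first order. Put
$$S_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad S_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad \sigma(x)=\frac{x}{\sqrt{1+x^2}}.$$
Let $(\xi,\eta)$ now be coordinates in the induced frame at the merge node. For each of the four triples
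$$(r,l,Z)=(1,\eta,S_1),\quad(2,-\gamma_2\xi,S_1),\quad(3,-\gamma_3\xi,S_1),\quad(3,\xi,S_2),$$
form the matrices
$$e_1\otimes\xi I_2+e_r\otimes lZ\in\mathbb R^{2r\times2},\qquad \xi\,\Pi_r\otimes I_2\in\mathbb R^{2r\times2r},$$
where $\Pi_r$ is the adjacency matrix of the path on $r$ vertices. Stack the four matrices of the first kind into $U(v)$, and let $N(v)$ be the direct sum of those of the second kind. The *unfolding block* is
$$M(v)=\frac12\begin{bmatrix}0&U(v)^\top\\U(v)&N(v)-I\end{bmatrix},$$
again with $\tau$ chosen to make it small. A *junction* is a merge node whose only successor carries this block.

**Lemma 5.3.** *The largest eigenvalue of the unfolding block is simple whenever $\xi\neq0$, and double at $v=0$. There is a positive frame at the successor of a junction in which sufficiently small input coordinates $v=(\xi,\eta)$, $\xi\ne0$, produce*
$$\xi''=\xi(1+O(\|v\|_2)),\qquad s''=\begin{cases}\sigma(s)+O(\|v\|_2)&\text{from the main input},\\ 1+O(\|v\|_2)&\text{from the side input}.\end{cases} \tag{5.7}$$

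*Proof.* We first study the unfolding block in its own coordinates. Direct inversion gives
$$U^\top(I-N)^{-1}U=p_0I+2p_1S_1+2p_2S_2, \tag{5.8}$$
where, with $\kappa=5+\gamma_2^2+\gamma_3^2$,
$$p_0=\kappa\xi^2+\eta^2+O(\xi^4),\qquad p_1=\xi\eta-\frac{\gamma_2\xi^3}{1-\xi^2}-\frac{\gamma_3\xi^4}{1-2\xi^2},\qquad p_2=\frac{\xi^4}{1-2\xi^2}.$$
The remainder in $p_0$ is an analytic function of $\xi$ alone. The largest eigenvalue of (5.8) is $\hat h=p_0+2\sqrt{p_1^2+p_2^2}$.

Let $\lambda=2h(v)\ge0$ and $\xi\ne0$. The dominant eigenvectors of $N$ include the vectors $(1,\sqrt2\operatorname{sign}\xi,1)^\top\otimes x$ in its fourth summand. The matrix $U^\top$ maps these to $\xi(I+S_2)x$, which is not always zero. Hence $1+\lambda>\lambda_1(N)$. Taking a Schur complement yields
$$\frac{\lambda}{1+\lambda}=\hat h(\hat v),\qquad \hat v=\frac v{1+\lambda},$$
with equal multiplicities. Since $p_2(\hat v)\ne0$, the eigenvalue is simple. Differentiation gives
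$$\nabla\lambda=\frac{(1+\lambda)\nabla\hat h(\hat v)}{1+v^\top\nabla\hat h(\hat v)}. \tag{5.9}$$
The assertion at $v=0$ is evident.

Both $\sigma'(x)$ and $x\sigma'(x)$ are bounded. So, uniformly in $x$,
$$\sigma(x(1+\varepsilon_1)+\varepsilon_2)=\sigma(x)+O(|\varepsilon_1|+|\varepsilon_2|). \tag{5.10}$$
Suppose now that $\eta=O(\xi^2)$, as Lemma 5.2 guarantees, and put $w=\eta-\gamma_2\xi^2-\gamma_3\xi^3$. Then
$$\nabla p_0=(2\kappa\xi,0)+O(\xi^2),\qquad \nabla p_1=(0,\xi)+O(\xi^2),\qquad \nabla p_2=O(|\xi|^3),$$
and $p_1/p_2=(w/\xi^3)(1+O(\xi^2))+O(|\xi|)$. By (5.10),
$$\tfrac12\nabla\hat h(v)=\big(\kappa\xi,\ |\xi|\,\sigma(w/|\xi|^3)\big)+O(\xi^2). \tag{5.11}$$

Since $\lambda=O(\xi^2)$, replacing $v$ by $\hat v$ changes $\xi$ by $O(|\xi|^3)$ and $w$ by $O(\xi^4)$. By (5.9) and (5.10), the right-hand side of (5.11) also describes $\nabla h(v)$. Pass to the induced frame and divide its first coordinate by $\kappa$. Inserting (5.5) and using (5.10) gives (5.7). At the side input we also use that $\bar\eta/|\xi|\ge1/(4|\xi|)$, so that $\sigma(\bar\eta/|\xi|)=1+O(\xi^2)$. □

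## 6 Undecidability of convergence

### 6.1 Construction of the data

Fix a multiplier machine. The integer $n$ will be stored as $|\xi|\approx4\cdot64^{-n}/\Lambda$. Each state has a loop, which is left after exactly $n$ tests. The place of exit reveals $n$ modulo 30, and the contraction accumulated in the loop performs the multiplication.

**The graph.** For each state $\omega$, take a junction $J_\omega$ and thirty *stations*, joined in a loop
$$J_\omega\to R_{\omega,1}\to\dots\to R_{\omega,30}\to J_\omega$$
that returns through the main input. From $R_{\omega,r}$, a second *route* leads to the side input of $J_{\operatorname{next}(\omega,r)}$, or to a common halting vertex. For each $\omega$, add a start vertex with a route to the side input of $J_\omega$. Combine routes with the same destination by a binary tree of merges.

Divide each arc of this graph into six, and apply Lemmas 4.1 and 4.2. Each original arc becomes a *leg* of 18 arcs, so the numbering modulo 6 required in Section 5 exists. The halting vertex leads to $*$. We choose the seed and the discs so that Lemma 2.1 applies for the desired $\ell$, with a rational $o$.

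**The blocks.** Merges and junctions receive the blocks of Section 5.2, and $H_*$ is the $1\times1$ zero matrix.

At a start vertex $j$, choose a positive frame and a small block $H_j=\operatorname{diag}(0,\tau e^\top y)$, where $F_jQ_je=e_1$. The unit vector $(\cos\varphi,\sin\varphi)$ in this block has coordinates
$$v=(\tau\sin^2\varphi,\ 0)+O(\sin^4\varphi). \tag{6.1}$$
A start vertex has no predecessor. We may therefore lower its $c_j$ until its block is never selected from any $V$.

All other nodes receive wire blocks. For the state $\omega$, put
$$\theta=64^{-\mu_\omega}\le2^{-10},\qquad \alpha=64\,\theta\le\tfrac1{16}.$$
These numbers are rational. In Lemma 5.1, take $T=\operatorname{diag}(\alpha,\alpha\theta)$ on the legs that end at a station of $\omega$, and $T=I$ on all other legs. At each station use the test (5.4), with $j_+$ on the loop and with one common $\Lambda$.

**The resulting maps.** Let $(\xi_t,s_t)$ be the first coordinate and the slope at successive stations during one stay in a loop. For small coordinates, Lemmas 5.1–5.3 give the following. From coordinates $v=(\xi_0,\eta_0)$, $\xi_0\ne0$, at the side input,
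$$\xi_1=\chi\alpha\xi_0(1+O(\|v\|_2)),\qquad s_1=\theta+O(\|v\|_2). \tag{6.2}$$
If $|s_t|\le1$ and the run remains in the loop,
$$\xi_{t+1}=\chi\alpha\xi_t(1+O(|\xi_t|)),\qquad |s_{t+1}-\theta\tilde s_t|\le K|\xi_t|. \tag{6.3}$$
Here $\tilde s_t=\sigma(s_t)$ if the junction is passed, and $\tilde s_t=s_t$ otherwise. A route from a station or start vertex with $|s|\le1$ to a side input gives
$$\xi'=\chi\xi(1+O(|\xi|)),\qquad |s'|\le2. \tag{6.4}$$

**The parameters.** The blocks on the loops do not involve $\Lambda$. So one constant $K>0$, independent of $\Lambda$ and $\delta$, serves in (6.3) for all states. Fix $\Lambda$ with $\Lambda\ge200K/\alpha$ for all states, and then fix the matrices $P$ on the routes.

The number $\delta$ is chosen last. At most two consecutive steps before $*$ are not wire steps. By (5.3) and Lemmas 5.2 and 5.3, every regular run therefore has $v=O(\delta)$ from its first wire step until it reaches $*$. It also has $\xi\ne0$ at every later junction, because $\xi=0$ would produce a double eigenvalue.

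Take $\delta$ so small that the wire blocks are small and (5.7) and (6.2)–(6.4) apply throughout this range. Decreasing it further, we obtain from these estimates:

**(C)** Once a regular run has made a wire step and then passed a junction, it has $|s|\le1$ at all later stations, and $|\xi|$ is at least halved from each station to the next.

From now on, implied constants may depend on $\delta$. In particular, $\chi=1+O(\|v\|_2^2)$.

The construction is effective. The function $g$, the integer $\ell$, the seed, and a rational polygon in $\Omega$ containing all possible traces are fixed in advance. Each further choice is either explicit, or consists of rational numbers subject to finitely many first-order conditions over the reals with rational coefficients. This includes the constants and ranges of validity in (5.7) and (6.2)–(6.4), the resulting bound on $\delta$, and $\beta$ in Lemma 2.1. Suitable values exist, so they can be found by enumeration and Tarski's decision procedure [13].

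### 6.2 Analysis of the runs

For an arrival at a side input with first coordinate $\xi_0\ne0$, define $\nu$ by
$$\Lambda|\xi_0|=4\cdot64^{-\nu}.$$

**Lemma 6.1.** *No regular run stays in one loop forever. Moreover, consider an arrival at the side input of $J_\omega$ with $|s|\le2$ and $\nu$ sufficiently large.*

1. *If the run is regular, it leaves the loop at its $t$-th station visit, where $|t-\nu|<1$. It then goes to $*$ or to the side input of $J_{\operatorname{next}(\omega,t)}$, according to $\operatorname{next}(\omega,t)$. In the latter case it arrives with $|s'|\le2$ and*
$$\nu'=\nu+(\mu_\omega-1)t+O(64^{-\nu}). \tag{6.5}$$
2. *If $|\nu-n|\le\frac16$ for an integer $n$, then the largest eigenvalue is simple at all these steps, and the conclusions of item 1 hold with $t=n$.*

*Proof.* Put $\rho_t=s_t/(\Lambda|\xi_t|)$. By (5.4), the run stays or leaves according as $\rho_t-1+O(\xi_t^2)$ is positive or negative. For small $\xi_t$, (6.3) and the choice of $\Lambda$ give
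$$\rho_{t+1}=\frac{1+\varepsilon_t}{64}\,\rho_t+\varepsilon_t',\qquad |\varepsilon_t|\le\tfrac12s_t^2+O(|\xi_t|),\qquad |\varepsilon_t'|\le\tfrac1{100}. \tag{6.6}$$
If a regular run stayed forever, then $\xi_t\to0$ by (C). Eventually we would always have both $\rho_t>\frac12$ and $\rho_{t+1}\le\rho_t/32+1/100$, which is impossible.

Now consider an arrival with large $\nu$. By (6.2),
$$\rho_1=\tfrac14\,64^{\nu-1}(1+O(|\xi_0|)).$$
While the run stays, (6.3) gives $|\xi_t|\le2^{-t}|\xi_0|$ and $|s_t|\le2\theta^t+O(2^{-t}|\xi_0|)$. So $\sum_t|\varepsilon_t|<1/200$, and iterating (6.6) yields
$$\big|\rho_t-\tfrac14\,64^{\nu-t}\big|\le\tfrac1{400}\,64^{\nu-t}+\tfrac1{50}.$$
The quantity $\frac14\,64^{\nu-t}$ is at least $2$ for $t\le\nu-\frac12$, and at most $\frac12$ for $t\ge\nu-\frac16$. The run stays in the first case and leaves in the second, without a tie. Thus $\nu-\frac12<t<\nu+\frac56$ at the exit.

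If $|\nu-n|\le\frac16$, every test falls into one of these two cases, and $t=n$. The largest eigenvalues within the selected blocks are simple because $\xi\ne0$.

Finally, (6.2)–(6.4) give $|\xi_0'|=\alpha^t|\xi_0|(1+O(|\xi_0|))$, since the errors form a geometric series. As $\alpha=64^{1-\mu_\omega}$, this is (6.5). □

**Lemma 6.2.** *The run from almost every $V_0\in\mathbb O^{m\times\ell}$ is regular.*

*Proof.* The largest eigenvalue of a wire block is always simple. That of a merge block is simple for $\xi\eta\ne0$, where the block is an irreducible tridiagonal matrix. That of an unfolding block is simple for $\xi\ne0$. Start blocks are never selected.

The largest eigenvalues of two different blocks of (5.1) are convex functions of $y$ with subgradients in disjoint discs. Their difference is strictly monotone in a direction separating the discs, so it vanishes only on a null set. Hence ties occur only for a null set of $y$.

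We claim that the Jacobian determinant of $\nabla h$ does not vanish identically on any of the connected regions just listed. For a wire block this follows from (5.3). In the other cases, an identically vanishing determinant would make the image a semialgebraic set of dimension at most one. Such a set has finitely many branches at the origin, so the ratios $Y/X^2$ and $Y/X$ have only finitely many limits on it as $(X,Y)\to0$. But (5.6) gives a continuum of limits in each quadrant of a merge block, and (5.11) does so in each half-plane of an unfolding block. This proves the claim.

An analytic map on a connected manifold that is a submersion somewhere pulls null sets back to null sets. This applies to the maps $\nabla h$ on these regions, and to $\nabla g$. It also applies to $V\mapsto z(V)$, whose image has interior points by (5.3). So, for each $k$, the initial guesses whose first tie occurs at step $k$, before reaching $*$, form a null set. No tie occurs after reaching $*$. □

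**Theorem 6.3.** *Let $g$ be a rational function with rational coefficients and without poles on an open convex set $\Omega\subset\mathbb R^d$. Suppose that $g$ is neither convex on $\Omega$ nor quadratic, and that $\operatorname{rank}\nabla^2g\ge2$ somewhere. Fix $\ell\ge1$.*

1. *There is an algorithm that converts a two-counter machine into rational data and a matrix $V_*$ with the following properties.*
   - *The run from almost every $V_0$ is regular.*
   - *If the machine is mortal, every regular run satisfies*
   $$\mathcal R(V_k)=\mathcal R(V_*)\quad\text{for all large }k. \tag{6.7}$$
   - *If it is not mortal, the runs from a nonempty open set of $V_0$ are regular and satisfy*
   $$\|\sin\Theta(V_k,V_{k+1})\|_2=1\quad\text{for all }k\ge1. \tag{6.8}$$

   *Consequently, it is undecidable from rational data whether the SCF iteration converges for almost every $V_0$. It is also undecidable whether all its regular runs converge.*

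2. *There are fixed rational data and a computable sequence of rational initial guesses whose runs are all regular and satisfy either (6.7) or (6.8), such that no algorithm decides which of the two holds.*

*Proof.* We first reduce to (G). Consider the conditions
$$u^\top Q(p)u<0,\qquad D^3g(p)(u,u,u)\ne0,\qquad \det\big([u,w]^\top Q(p)[u,w]\big)\ne0$$
on $(p,u,w)$. The first holds on a nonempty open set, and the other two on dense open sets. Choose a rational solution. Then $\tilde g(\zeta)=g(p+\zeta_1u+\zeta_2w)$ satisfies (G). Data $(\tilde A_1,\tilde A_2,C)$ for $\tilde g$ give the data
$$A_i=(p_i/\ell)I+u_i\tilde A_1+w_i\tilde A_2$$
for $g$, with the same $C$. The two matrices $E(V)$ differ by a multiple of $I$, so the runs are the same.

Assume (G). Convert the counter machine into a multiplier machine and use the data of Section 6.1. Let $V_*$ correspond to the node $*$. A regular run that reaches $*$ satisfies (6.7). Any other regular run changes its block at every step, and so satisfies (6.8). Lemma 6.2 gives the first property in item 1.

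Suppose that a regular run never reaches $*$. By (C) and Lemma 6.1, it enters and leaves loops infinitely often, and $\nu\to\infty$. Consider two late consecutive stays, in states $\omega,\omega'$ and with exit counts $t,t'$. Neither leads to the halting vertex. So $t$, $\mu_\omega t$ and $t'$ are integer multiples of 5, and $\omega'=\operatorname{next}(\omega,t)$. By (6.5),
$$|t'-\mu_\omega t|\le|t'-\nu'|+|\nu-t|+O(64^{-\nu})<5 .$$
Hence $t'=\mu_\omega t$. The late pairs $(\omega,t)$ form an infinite computation of the multiplier machine. This proves the second property.

Conversely, let $(\omega,n)$ be a configuration with $5\mid n$. Multiplying $n$ by a power of 5, we may assume that it exceeds a threshold depending only on the data. Choose $V_0$ with $z(V_0)$ in the disc of the start vertex of $\omega$, and with coordinates satisfying
$$|s|<1,\qquad \Big|\log_{64}\frac{4}{\Lambda|\xi|}-n\Big|<\frac1{12}. \tag{6.9}$$
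These conditions are open. By (6.1) and the density of rational points on the unit circle, they hold for a rational $V_0$ that can be computed from $(\omega,n)$.

By (6.4), the first arrival has $|\nu-n|<\frac1{12}+O(64^{-n})$. As long as $|\nu-n|\le\frac16$, Lemma 6.1 shows that the run performs one step of the machine without a tie, and that
$$\nu'-\mu_\omega n=\nu-n+O(64^{-n}).$$
The successive integers $n$ increase strictly. If the threshold is large enough, all the errors add up to less than $\frac1{12}$. By induction, the run is regular and follows the whole computation. It reaches $*$ if and only if the machine halts from $(\omega,n)$.

Applied to a configuration with an infinite computation, this gives the third property. The undecidability of mortality completes item 1. Applied to Minsky's fixed machine, it gives item 2. □

## 7 The sum of the trace ratio

Algorithm 3.1 of [14] stops as soon as the residual
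$$r_k=\big\|E(V_{k+1})V_{k+1}-V_{k+1}[V_{k+1}^\top E(V_{k+1})V_{k+1}]\big\|_2$$
is at most `tol`. This test does not remove the undecidability. We can also make the limit in (6.7) the solution of (1.2).

**Corollary 7.1.** *For problem (1.2) and every $\ell\ge1$, both items of Theorem 6.3 hold with integer matrices $A$, $B\succ0$, $C$, and with $\mathcal R(V_*)$ the unique globally maximizing subspace.*

*In item 2 one can also arrange that $r_k>1$ whenever $\mathcal R(V_{k+1})\ne\mathcal R(V_*)$. For these fixed matrices and any $\mathtt{tol}\in[0,1]$, termination of [14, Algorithm 3.1] from a rational $V_0$ is undecidable. No computable function of $V_0$ bounds its number of steps in the terminating cases.*

*Proof.* The function $g(a,b)=a/b$ on $\{b>0\}$ has $\det Q=-b^{-4}$ and satisfies (G). Use Example 3.3 as the seed, and take $o=(0,\frac12)$ in Lemma 2.1. If all perturbations are small enough, the hypothesis of that lemma holds and $\hat B\succ0$.

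Consider a convex combination $(a,b,c)$ of the triples $(z(u),\phi_C(u))$ of the one-column data. It gives some weight $t$ to the triple $(a_*,b_*,c_*)$ of $*$, which is close to $(20,\frac12,-16)$. The remaining weight goes to a triple with
$$b'>0.9,\qquad a'/b'<16.1,\qquad c'<7.1 .$$
The ratio $a/b$ is a weighted mean of $a_*/b_*\approx40$ and $a'/b'$. The weight of the former is at most $t$, because $b_*<b'$. Hence
$$a/b+c\le t\,(a_*/b_*+c_*)+23.2\,(1-t).$$
Since $a_*/b_*+c_*\approx24$, the maximum is attained only for $t=1$.

For general $\ell$, use (2.2) and the Lipschitz continuity of $g$ on compact sets. For large $\beta$ they give
$$f(V)\le g(z')+c'+\beta(\ell-1)-\tau .$$
So $\mathcal R(V_*)$ is the unique maximizer.

By raising the threshold on $n$, we can keep all the runs of item 2 uniformly as close to the nodes as we wish. An iterate in a block $j\ne*$ is then close to the span of the leading coordinate of that block, or of the two leading coordinates for an unfolding block. For a unit vector $u$ in this span, $H_j(y_j)u$ is orthogonal to $u$. It is also nonzero, by item 2 of Lemma 4.2:

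- for a wire block, $y_j$ has coordinates $v\ne0$ in the frame of the predecessor, so $Lv\ne0$;
- for a merge block, $y_j$ is not on the line through the two inputs, so $\xi\ne0$;
- for an unfolding block, $v\ne0$, and $U(v)$ is then injective.

By compactness, the residuals before $*$ have a common positive lower bound. At $*$ the residual is zero.

Multiplying $A$ and $B$ by a common positive number does not change $E$. Multiplying $A$ and $C$ by a common positive number scales $E$, $f$ and $r_k$, and does not change the runs. These two operations clear the denominators and raise the lower bound above 1.

Finally, the iterates of a regular run can be computed exactly with real algebraic numbers. A computable bound on the number of steps would therefore decide termination. □

## 8 Concluding remarks and future research

We have determined the analytic functions $g$ for which periodic regular runs of the SCF iteration always have period at most two. For rational $g$ with rational coefficients and Hessian rank at least two, the only such functions are the convex and the quadratic ones. For every other $g$ in that class, global convergence is undecidable. This is consistent with the positive results in [14] for $C=0$ and $C=\eta B$, since our construction uses the freedom to choose $C$.

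The undecidability results concern exact arithmetic and specially constructed matrices. Along the infinite computations the eigenvalue gaps are positive but not bounded away from zero, and in item 1 of Theorem 6.3 the size $m$ grows with the machine. The results do not contradict the fast convergence observed on random problems in [14].

We have not settled whether convergence is decidable for convex or quadratic $g$, or for functions whose Hessian has rank at most one. It is also open whether undecidability persists under a uniform gap assumption, or for damped and level-shifted iterations with fixed parameters.
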